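\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sD}{\mathsf{D}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of First-Order Bias for Stochastic Gradient Langevin Dynamics with Adaptive Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent SA-SGLD is a stochastic gradient Langevin sampler whose stepsize follows a moving average of squared gradient norms. A theorem of Rajpal, Leimkuhler and Jiang states that its step-weighted averages converge almost surely, with bias $O(h)$ in the limit and $O(h)+O(n^{-1})$ after $n$ steps. We prove these three conclusions in about a page, from a single $L^1$ estimate. The proof needs no Lyapunov function, no fourth-order Taylor expansion and no computation in stationarity. The original statement also displays a sharper intermediate inequality, which its proof does not derive. We settle it separately: it is false under the listed hypotheses, and true when mini-batches are drawn afresh at each step and the moving average starts with finite mean.
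\end{abstract}

\section{Introduction}
\noindent Sampling the posterior of a Bayesian neural network calls for methods that tolerate both noisy gradients and widely varying curvature. Stochastic Gradient Langevin Dynamics (SGLD) \cite{WT} addresses the first difficulty, and the SamAdams time rescaling \cite{LLW} addresses the second. Rajpal, Leimkuhler and Jiang \cite{RLJ} combined them in SA-SGLD and bounded the bias of the reweighted samples. Their proof, the only one we know of, is preceded by a moment lemma. It expands the solution of a Poisson equation to fourth order, evaluates the expansion in stationarity, exchanges the weight of one step for that of the previous step, and then sums the expansion along the trajectory. Here we obtain the same conclusions from one identity for a single step and one telescoping sum. The argument also covers two points that \cite{RLJ} passes over: the denominator of the average is random, and the gradient noise has only four moments while the test function may grow at any polynomial rate.

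\section{Background}
\subsection{SA-SGLD}
The target is $\pi\propto e^{-\beta U}$ on $\mathbb{R}^d$. Fix $\alpha>0$, $\delta\ge0$ and a base step $h>0$, and put $\rho=e^{-\alpha h}$. Starting from $\theta_0$ and $\zeta_0\ge0$, the sampler draws a stochastic gradient $G_n$ at $\theta_n$ and sets
\begin{equation}\label{eq:scheme}
\begin{aligned}
\zeta_{n+1}&=\rho\zeta_n+\frac{1-\rho}{\alpha}\big(\|G_n\|^2+\delta\big),
\qquad \Delta t_{n+1}=h\,\psi(\zeta_{n+1}),\\
\theta_{n+1}&=\theta_n-\Delta t_{n+1}G_n+\sqrt{2\beta^{-1}\Delta t_{n+1}}\;\varepsilon_{n+1}.
\end{aligned}
\end{equation}
Here $\varepsilon_{n+1}\sim\mathcal N(0,I_d)$ is independent of $(\cF_n,G_n)$, where $\cF_n=\sigma(\theta_0,\zeta_0,\varepsilon_1,\dots,\varepsilon_n,G_0,\dots,G_{n-1})$. The estimator of $\pi(f)$ is
\[
\cA_n=\frac1{T_n}\sum_{k=1}^n\Delta t_kf(\theta_k),\qquad T_n=\sum_{k=1}^n\Delta t_k .
\]

\subsection{The Poisson Equation}
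Let $\cL=-\nabla U\cdot\nabla+\beta^{-1}\Delta$. Mattingly, Stuart and Tretyakov \cite{MST} control numerical time averages by solving $\cL\phi=f-\pi(f)$ and summing the increments of $\phi$. For a fixed step on the torus, their Theorem~5.2 gives mean-square error $O(h^2+(nh)^{-1})$, and they deduce the accuracy of stationary measures from that of time averages. The method was carried over to stochastic gradients in \cite{CDC,VZT}, and it underlies both \cite{RLJ} and this paper. In those earlier works the stepsizes are deterministic. In \eqref{eq:scheme} the stepsize depends on the very gradient that it multiplies.

\section{Methodology}
Everything is expressed through the one-step error
\begin{equation}\label{eq:Z}
Z_k=\phi(\theta_{k+1})-\phi(\theta_k)-\Delta t_{k+1}\,\cL\phi(\theta_{k+1}).
\end{equation}
Three choices keep the proof short. First, $\cL\phi$ is evaluated at the \emph{end} of the step. The sum of the $Z_k$ then contains $\cA_n$ exactly, so no weights are exchanged and no moments of $\zeta_k$ are needed. Second, once $G_k$ is known the step is a Brownian motion with constant drift, so the heat equation replaces the spatial Taylor expansion. Third, we bound $\E|\cA_n-\pi(f)|$, with the absolute value inside. The random denominator can then be replaced by its lower bound, and the asymptotic bias follows from Fatou's lemma.

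\section{Theoretical Results}
All proofs are given in Appendix~\ref{sec:proofs}. The hypotheses of \cite[Theorem~1]{RLJ}, regrouped, are as follows.
\begin{enumerate}
\item[(A1)] $0<m\le\psi\le M$, and $\psi$ is $L_\psi$-Lipschitz.
\item[(A2)] $U\in C^4$ has bounded derivatives of orders two to four, and $\nabla U$ is $L$-Lipschitz.
\item[(A3)] $\E[G_n|\cF_n]=\nabla U(\theta_n)$ and $\E[\|G_n-\nabla U(\theta_n)\|^4|\cF_n]\le\sigma_4^2(1+\|\theta_n\|^4)$.
\item[(A4)] $\cL\phi=f-\pi(f)$, where $\phi\in C^4$ and $\|D^j\phi(\theta)\|\le A_j(1+\|\theta\|^q)$ for $0\le j\le4$ and some $q\ge0$.
\item[(A5)] $\sup_n\E\|\theta_n\|^p\le K$ for $p$ large. We need only $p=4(q+1)$.
\item[(A6)] $X_n=(\theta_n,\zeta_n)$ is an ergodic Markov chain with invariant law $\widetilde\pi_h$. That is, $\frac1n\sum_{k=1}^nF(X_k)\to\widetilde\pi_h[F]$ almost surely for every $\widetilde\pi_h$-integrable $F$.
\item[(A7)] $\langle\theta,\nabla U(\theta)\rangle\ge a\|\theta\|^2-b$ with $a>0$ and $b\ge0$; $\E[\|G_n-\nabla U(\theta_n)\|^2|\cF_n]\le\sigma^2(1+\|\theta_n\|^2)$; and
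\[
\gamma(h):=2(am-\sigma M)h-2(L^2+\sigma^2)M^2h^2>0 .
\]
\end{enumerate}
Throughout, $h\le h_0$ for a fixed $h_0$. Condition (A7) forces such a bound, and Theorem~\ref{thm:main} makes no other use of it. The letter $C$ denotes constants depending only on $h_0,d,\beta,U$ and the constants in (A1)--(A5). As in the proof in \cite{RLJ}, those constants, including $K$, are understood not to depend on $h$. Thus $C$ depends on neither $n$ nor $h$.

\begin{lemma}[One-step error]\label{lem:step}
Assume (A1)--(A5). For every $k\ge0$,
\[
\E Z_k^2\le Ch,\qquad \E\big|\E[Z_k|\cF_k]\big|\le Ch^2 .
\]
\end{lemma}

\begin{theorem}[Ergodicity and $O(h)$ bias]\label{thm:main}
Assume (A1)--(A6), and let $\pi_h(f)=\widetilde\pi_h[\psi(\zeta)f(\theta)]/\widetilde\pi_h[\psi(\zeta)]$. Then
\[
\cA_n\to\pi_h(f)\ \text{ almost surely},\qquad |\pi_h(f)-\pi(f)|\le Ch,
\]
and for all $n\ge1$, with $C'=C/h^2$,
\begin{equation}\label{eq:finite}
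|\E\cA_n-\pi(f)|\le\E|\cA_n-\pi(f)|\le Ch+\frac{C'}{n}.
\end{equation}
\end{theorem}

\noindent These are the three conclusions reached by the proof in \cite{RLJ}, with the last strengthened to an $L^1$ bound. The dependence of $C'$ on $h$ is left unspecified there, and some dependence is unavoidable (Section~\ref{sec:limits}).

The statement in \cite{RLJ} also displays the inequality
\begin{equation}\label{eq:sharp}
|\E\cA_n-\pi(f)|\le|\pi_h(f)-\pi(f)|+\frac{C'}{n},
\end{equation}
although the proof there ends at $Ch+C'/n$. No proof can obtain \eqref{eq:sharp} from the listed hypotheses, because they allow the law of $G_n$ to depend on $\zeta_n$. It does hold for ordinary mini-batching. The next result is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}[The exact leading term]\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] For arbitrarily small $h$, there are examples satisfying (A1)--(A7) in which \eqref{eq:sharp} fails for every constant $C'$.
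\item[(b)] Assume (A1)--(A7) and $\E\zeta_0<\infty$. Suppose that, given $\cF_n$, the gradient $G_n$ has law $Q(\theta_n,\cdot)$, for a fixed kernel $Q$ obeying (A3) and (A7) at every $\theta$. Then $|\E\cA_n-\pi_h(f)|\le C'/n$ for some $C'$ independent of $n$. In particular, \eqref{eq:sharp} holds.
\end{enumerate}
\end{proposition}

\section{Conclusion}
The first-order accuracy of SA-SGLD rests on two properties of its stepsize. It lies between $mh$ and $Mh$, and the current gradient changes it by at most $L_\psi h^2\|G_k\|^2$. The proof of \eqref{eq:finite} uses nothing else about the adaptation rule, and it does not use ergodicity.

\section{Limitations and Future Work}\label{sec:limits}
As in \cite{RLJ}, conditions (A4)--(A6) are assumed. We do not claim that $C'=C/h^2$ is optimal, but $C'$ must be at least of order $1/h$. To see this, take $d=\beta=1$, $U=\theta^2/2$, $\psi\equiv1$, exact gradients, $\theta_0=0$ and $f=\theta^2$. Then $\pi(f)=1$ and $\E\cA_n\le(n+1)h$, so the bias is still of order one at $n=\lfloor1/(2h)\rfloor$. For the ratio of expectations $\E[T_n\cA_n]/\E T_n$, taking expectations in \eqref{eq:telescope} below gives the error bound $C(h+(nh)^{-1})$ at once. We leave open whether $\E\cA_n$ satisfies that bound under ordinary mini-batching.

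\appendix
\section{Proofs of the Theoretical Results}\label{sec:proofs}
The tools below have earlier sources, although no result from those sources is invoked. The telescoping sum and its martingale decomposition come from \cite{MST}. Freezing the coefficients over one step is classical in weak error analysis \cite{TT}, and the generator with a frozen mini-batch appears in \cite{CDC}. Comparing the stepsize with one that ignores the current gradient is a device from the analysis of AdaGrad \cite{WWB}. The observation that the Lipschitz bound on $\psi$ makes this correlation $O(h^2)$ is in \cite{RLJ}. In Proposition~\ref{prop:sharp}(b), the coupling is of the kind used for observation-driven time series \cite{DDM,DN}, and the square-root weighting is that of \cite{HMS}.

\subsection{Ergodicity and $O(h)$ Bias}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $\theta=\theta_k$, $G=G_k$ and $t=\Delta t_{k+1}\le Mh$, and put
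\[
Y=\big(1+\|\theta\|+\|\theta_{k+1}\|+\|tG\|\big)^{q+1}.
\]
By (A2), (A3) and (A5), $\E\|G\|^4\le C$. Since $tG=\theta-\theta_{k+1}+\sqrt{2\beta^{-1}t}\,\varepsilon_{k+1}$, (A5) also gives $\E Y^4\le C$.

The mean value theorem gives $|Z_k|\le CY(\|\theta_{k+1}-\theta\|+h)$, and \eqref{eq:scheme} gives $\E\|\theta_{k+1}-\theta\|^4\le Ch^2$. The first bound follows by Cauchy--Schwarz.

For the second, condition on $(\cF_k,G)$, which fixes $\theta$, $G$ and $t$. Let $P_su$ be the mean of $u$ under $\mathcal N(\theta-sG,2\beta^{-1}sI_d)$, and let $\cL_G=-G\cdot\nabla+\beta^{-1}\Delta$. The heat equation with constant drift says that $\frac{d}{ds}P_su=P_s\cL_Gu$ for $u\in C^2$ with derivatives of polynomial growth. Applying it to $\phi$, $\cL_G\phi$ and $\cL\phi$ gives
\begin{equation}\label{eq:heat}
\E[Z_k|\cF_k,G]=P_t\phi-\phi(\theta)-tP_t\cL\phi
=t\xi+\int_0^tP_s\big[(t-s)\cL_G^2\phi-t\,\cL_G\cL\phi\big]\,ds,
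\end{equation}
where $\xi=(\cL_G-\cL)\phi(\theta)=(\nabla U(\theta)-G)\cdot\nabla\phi(\theta)$. By (A2) and (A4), both $|\cL_G^2\phi(y)|$ and $|\cL_G\cL\phi(y)|$ are at most $C(1+\|G\|)^2(1+\|y\|)^{q+1}$. Hence the integral has absolute value at most $Ch^2(1+\|G\|)^2Y$.

Let $\bar t=h\psi(\rho\zeta_k+(1-\rho)\delta/\alpha)$ be the step that $G=0$ would have produced. It is $\cF_k$-measurable, so $\E[\bar t\xi|\cF_k]=0$ by (A3). Also $|t-\bar t|\le L_\psi h^2\|G\|^2$, because $1-\rho\le\alpha h$, and $|\xi|\le C(1+\|G\|)Y$. Subtracting $\bar t\xi$ from \eqref{eq:heat} and using H\"older's inequality with exponents $4/3$ and $4$, we get
\[
\E\big|\E[Z_k|\cF_k]\big|\le Ch^2\,\E\big[(1+\|G\|)^3Y\big]\le Ch^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Summing \eqref{eq:Z} gives
\begin{equation}\label{eq:telescope}
T_n\big(\cA_n-\pi(f)\big)=\phi(\theta_n)-\phi(\theta_0)-\sum_{k=0}^{n-1}Z_k .
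\end{equation}
The martingale differences $Z_k-\E[Z_k|\cF_k]$ are orthogonal, so Lemma~\ref{lem:step} gives $\E|\sum_{k<n}Z_k|\le C(\sqrt{nh}+nh^2)$. Since $T_n\ge mnh$ and $\E|\phi(\theta_k)|\le C$,
\[
\E|\cA_n-\pi(f)|\le C\Big(h+\frac1{\sqrt{nh}}+\frac1{nh}\Big).
\]
This proves \eqref{eq:finite}, because $2/\sqrt{nh}\le h+1/(nh^2)$ and $h\le h_0$.

For $F\ge0$, apply (A6) to $\min(F,R)$, take expectations and let $R\to\infty$. This gives
\begin{equation}\label{eq:trunc}
\widetilde\pi_h[F]\le\sup_k\E F(X_k).
\end{equation}
Since $|f-\pi(f)|\le C(1+\|\theta\|)^{q+1}$, it follows that $\psi f$ is $\widetilde\pi_h$-integrable. Applying (A6) to $\psi f$ and to $\psi$ yields $\cA_n\to\pi_h(f)$ almost surely. Finally, by Fatou's lemma and \eqref{eq:finite},
\[
|\pi_h(f)-\pi(f)|\le\liminf_{n\to\infty}\E|\cA_n-\pi(f)|\le Ch.\qedhere
\]
\end{proof}

\subsection{The Exact Leading Term}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(a)]
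We let $\zeta_n$ store a counter that switches the gradient noise off after a heavy-tailed time. Take $d=\alpha=\beta=\delta=1$, $\psi\equiv1$, $U=\theta^2/2$, $f=\theta^2$ and $\phi=-\theta^2/2$. Choose $h<2/5$ with $\rho=e^{-h}$ rational. Put $v=1/(1-h/2)$, which solves $v=(1-h)^2v+2h$. Start from $\theta_0\sim\mathcal N(0,v)$ and $\zeta_0=\sqrt2$.

The countable sets $E_j=\rho^j\sqrt2+\mathbb Q$, $j\ge0$, are disjoint. If $\zeta_n\in E_j$, then with probability $(j+1)/(j+2)$ take a \emph{rounded} step,
\[
G_n=\tfrac14\big(\lfloor4\theta_n+\omega_n\rfloor+J_n\big),
\]
where $\omega_n$ and $J_n$ are fresh independent variables, uniform on $[0,1)$ and $\{-1,0,1\}$ respectively. In all other cases take an \emph{exact} step, $G_n=\theta_n$. This defines a time-homogeneous Markov chain. A rounded gradient is unbiased, has error at most $1/2$ and has variance at least $1/24$. Hence $\theta_n$ stays within $1/2$ of the $\mathcal N(0,v)$ variable that exact steps would produce from the same noise. So (A1)--(A5) and (A7) hold, with $a=L=1$, $\sigma=1/2$ and $\gamma(h)=h-\frac52h^2$.

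Next we check (A6). A rounded step sends $E_j$ into $E_{j+1}$. Since $\prod_{i\ge j}\frac{i+1}{i+2}=0$, every run of rounded steps ends almost surely. For $n\ge1$, $\theta_n$ has a density given $\zeta_n$, so an exact step almost surely lands outside $\bigcup_jE_j$. Thus all steps after the first exact step at a time $n\ge1$ are exact, and it suffices to treat the chain that takes only exact steps.

That chain has a stationary version, which is a function of the past Gaussian noise and hence ergodic. A copy started anywhere and driven by the same noise approaches it, so the laws converge weakly. The two-step law is continuous in total variation as a function of the starting point. Indeed, $(\theta_2,\zeta_2)$ is the translate by the deterministic vector $(0,\rho\zeta_1)$ of the absolutely continuous vector $(\theta_2,(1-\rho)(\theta_1^2+1))$, and $(\theta_1,\theta_2)$ is a nondegenerate Gaussian with mean linear in $\theta_0$. The laws therefore converge in total variation from every starting point, which extends Birkhoff's theorem to every starting point. So (A6) holds, with $\pi_h(f)=v>1=\pi(f)$.

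Steps $0,\dots,n$ are all rounded with probability $1/(n+2)$. Therefore $e_n=\E\theta_n^2-v$ satisfies $e_0=0$ and
\[
e_{n+1}=(1-h)^2e_n+h^2\,\E(G_n-\theta_n)^2\ge\frac{h^2}{24(n+2)} .
\]
It follows that $n\big(|\E\cA_n-\pi(f)|-|\pi_h(f)-\pi(f)|\big)=\sum_{k=1}^ne_k\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(b)]
Here $h$ is fixed, and constants $c$ may depend on it. We couple two copies of the chain, currently at $(\theta,\zeta)$ and $(\theta',\zeta')$. A subscript $+$ denotes a value after one step, and $t,t'\in[mh,Mh]$ are the two stepsizes.

\medskip\noindent\emph{Drift.} By (A2), (A3) and (A7),
\[
\E[t\langle\theta,G\rangle]\ge(am-\sigma M)h\|\theta\|^2-c,\qquad
\E\|G\|^2\le(2L^2+\sigma^2)\|\theta\|^2+c .
\]
Expanding the square in \eqref{eq:scheme}, as in \cite{RLJ}, gives $\E\|\theta_+\|^2\le(1-\gamma(h))\|\theta\|^2+\kappa$ for a constant $\kappa$. Also $\E\zeta_+\le\rho\zeta+c(1+\|\theta\|^2)$. Put $V=\|\theta\|^2+\|\theta'\|^2+\mu(\zeta+\zeta')$ with $\mu>0$ small. Then $\E V_+\le\lambda_0V+c$ for some $\lambda_0\in(0,1)$. Hence, for $\lambda\in(\lambda_0,1)$ and $R$ large,
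\begin{equation}\label{eq:drift}
\E V_+\le\lambda V+R\,\mathbf 1_{\{V\le R\}} .
\end{equation}

\noindent\emph{Coupling.} Use a common gradient if $\theta=\theta'$, and independent gradients otherwise. Given the gradients, $\zeta_+$ and $\zeta'_+$ are determined, and $\theta_+$ and $\theta'_+$ have Gaussian densities $\nu$ and $\nu'$, with
\[
\log\nu(y)=-\frac d2\log\frac{4\pi t}{\beta}-\frac{\beta\|y-\theta+tG\|^2}{4t}.
\]
For $t\in[mh,Mh]$, this expression and its $t$-derivative are bounded in absolute value by $c(1+\|y-\theta\|^2+\|G\|^2)$. Couple $\nu$ and $\nu'$ maximally. Then, given $\theta_+$ and the gradients, $\theta'_+=\theta_+$ with probability
\[
\min\{1,\nu'(\theta_+)/\nu(\theta_+)\}\ge e^{-\ell},\qquad \ell=|\log\nu(\theta_+)-\log\nu'(\theta_+)| .
\]
For constants $B_0,B_1>0$ chosen below, define
\[
z=|\zeta-\zeta'|,\qquad u=z\,(B_0+B_1\|\theta\|^2),\qquad \sD=1-\mathbf 1_{\{\theta=\theta'\}}e^{-u}.
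\]
By Jensen's inequality, $\E\sD_+\le1-\exp(-\E[\ell+u_+])$.

If $\theta\ne\theta'$, then $\sD=1$, and $\E[\ell+u_+]$ is bounded on $\{V\le R\}$ by (A3). If $\theta=\theta'$, then $z_+=\rho z$ and $|t-t'|\le hL_\psi z$. So $\E\ell\le c_1z(1+\|\theta\|^2)$ for a constant $c_1>0$, and
\[
\E[\ell+u_+]\le\rho u+z\big(c_1+B_1\kappa+c_1\|\theta\|^2\big)=\tfrac{1+\rho}{2}\,u
\]
for $B_1=2c_1/(1-\rho)$ and $B_0=2(c_1+B_1\kappa)/(1-\rho)$. The ratio $(1-e^{-(1+\rho)u/2})/(1-e^{-u})$ is less than $1$, and is bounded away from $1$ for bounded $u$, hence on $\{V\le R\}$. In both cases, then, for some $\eta\in(0,1)$,
\begin{equation}\label{eq:contract}
\E\sD_+\le\big(1-\eta\,\mathbf 1_{\{V\le R\}}\big)\sD .
\end{equation}
Let $N=R/\eta$ and $H=\sqrt{\sD(N+V)}$. By Cauchy--Schwarz, \eqref{eq:drift} and \eqref{eq:contract},
\[
\E H_+\le rH,\qquad r^2=\max\Big\{1-\eta^2,\ \frac{N+\lambda R}{N+R}\Big\}<1 .
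\]
Since $\sD\le H/\sqrt N$, after $n$ steps we have $\E\sD_n\le r^n(1+\E V_0/N)^{1/2}$.

\medskip\noindent\emph{Averages.} Let $F=\psi(\zeta)w(\theta)$, where $w=1$ or $w=f-\pi_h(f)$. By (A1),
\[
|F(\theta,\zeta)-F(\theta',\zeta')|\le c\,\sD\,\big(|w(\theta)|+|w(\theta')|\big).
\]
The mean of $\|\theta\|^p+\zeta$ is bounded under the laws of all the $X_j$, by (A5) and the recursion for $\zeta$. By \eqref{eq:trunc} it is also finite under $\widetilde\pi_h$. For copies started from any two of these laws, Cauchy--Schwarz and $\sD^4\le\sD$ show that the two values of $F$ after $n$ steps differ by at most $cr^{n/4}$ in $L^2$.

First start the second copy from $\widetilde\pi_h$. Then start it instead at time $j$ from an independent copy of $X_j$, so that it remains independent of $X_j$. These two choices give
\[
|\E F(X_n)-\widetilde\pi_h[F]|\le cr^{n/4},\qquad |\Cov(F(X_j),F(X_{j+n}))|\le cr^{n/4}.
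\]
Write $\cA_n-\pi_h(f)=S_n/W_n$, where $S_n$ and $W_n\ge m$ are the averages of $\psi\cdot(f-\pi_h(f))$ and $\psi$ over $X_1,\dots,X_n$. The first of these functions has $\widetilde\pi_h$-mean zero, so $|\E S_n|$, $\Var S_n$ and $\Var W_n$ are all at most $c/n$. Since $\Var(1/W_n)\le m^{-4}\Var W_n$,
\[
|\E\cA_n-\pi_h(f)|=\big|\E S_n\,\E[1/W_n]+\Cov(S_n,1/W_n)\big|\le\frac cn.\qedhere
\]
\end{proof}

\end{document}
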